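# Identification in (Endogenously) Nonlinear SVARs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Duffy and Mavroeidis (2026) that a structural vector autoregression (SVAR) which is nonlinear in its current and lagged variables is identified up to an orthogonal matrix. The $L^1$ distance between two transition densities does not involve the left-hand side of the model. An elementary reflection argument shows that these distances determine the right-hand side up to an affine map, and a comparison of means and variances then finishes the proof. No derivative of the likelihood is taken, and no rigidity theorem is quoted. The argument also gives a stronger result, in which the rank condition is dropped and the shock density is subject to no smoothness, curvature or support conditions.

## 1 Introduction

In the linear SVAR of the tradition begun by Sims (1980),

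$$\Phi_0 z_t=c+\sum_{i=1}^k\Phi_i z_{t-i}+\varepsilon_t,\qquad \varepsilon_t\sim_{\text{i.i.d.}}[0,I_p],\tag{1.1}$$

two conditional moments suffice to determine the coefficients up to an orthogonal matrix. Duffy and Mavroeidis (2026, henceforth DM) consider the much larger class of *endogenously nonlinear* SVARs

$$f_0(z_t)=f_1(\boldsymbol z_{t-1})+\varepsilon_t,\qquad \varepsilon_t\sim_{\text{i.i.d.}}[0,I_p],\tag{1.2}$$

in which $\boldsymbol z_{t-1}$ stacks $k$ lags of $z_t\in\mathbb R^p$. The invertible map $f_0$, the map $f_1$ and the density of the shocks are all unknown. Their main result says, informally:

> (ID) Two parametrisations of (1.2) generate the same transition law precisely when one is obtained by multiplying the other through by an orthogonal matrix.

Restrictions designed to select that matrix in (1.1) can therefore do the same job in (1.2).

DM's proof builds on the analysis of nonlinear simultaneous equations by Matzkin (2008). They differentiate the log likelihood, transfer a rank condition from one parametrisation to the other, and show that the two Jacobian determinants have a constant ratio. A nondegenerate mode of the shock density is then used twice: to relate the two right-hand sides, and to show that the map linking the two left-hand sides has, in suitable coordinates, an orthogonal Jacobian almost everywhere. A Liouville-type rigidity theorem for Lipschitz maps (see Friesecke, James and Müller, 2002) implies that this map is affine. Gao and Sick (2026) also match modes and their curvatures, in a related latent variable model. They need less variation in the conditional mean, but their innovations must be Gaussian scale mixtures.

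This paper takes a more direct route to (ID), in three steps.

1. The $L^1$ distance between the transition densities at two histories $x$ and $x'$ is a function of $f_1(x)-f_1(x')$ alone. The right-hand sides of two equivalent models are thus linked by an isometry between translation-invariant metrics on $\mathbb R^p$.
2. Every such isometry is affine.
3. Once this is known, the likelihood can be read as a density in the value of $f_1$. Its mean identifies $f_0$, and its variance forces the linear part of the isometry to be orthogonal.

The fact used in the second step is not new. For surjective isometries, it is a finite-dimensional relative of the theorem of Mazur and Ulam (1932) that goes back to Charzyński (1953); see also Wobst (1975) and, for nilpotent Lie groups, Kivioja and Le Donne (2017, Thm. 1.2). We prove it in full, in under a page. The use of a reflection in that proof comes from Mazur and Ulam (see also Väisälä, 2003). Its use of extremal directions and parallel lines is a continuous counterpart of arguments given for Cayley graphs by Ryabchenko (2007) and Löh (2013, Props. 2.5 and 2.10). The mean computed in the third step is the location estimator of Pitman (1939). Our contribution is to show that (ID) reduces to these elementary ingredients.

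We first recall DM's theorem and state the stronger version that we prove (Section 2), and then extend it to models in which $f_0$ is only a homeomorphism (Section 3). The whole proof of the main result is in Appendix A.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\mathbb O(p)$ the group of $p\times p$ orthogonal matrices, and $Df$ the Jacobian of $f$. Equality in distribution is written $=_d$. Densities are Borel functions. Unless another measure is named, 'density' and 'a.e.' refer to Lebesgue measure.

## 2 Observational equivalence and identification

### 2.1 The Duffy–Mavroeidis theorem: a brief review

A parametrisation of (1.2) is a triple $(f_0,f_1,\varrho)$, where $f_0:\mathbb R^p\to\mathbb R^p$, $f_1:\mathbb R^{kp}\to\mathbb R^p$, and $\varrho$ is the density of $\varepsilon_t$. Given $\boldsymbol z_{t-1}=x$, the density of $z_t$ is

$$\varphi(z\mid x)=\varrho[f_0(z)-f_1(x)]\,J(z),\qquad J(z):=|\det Df_0(z)|.\tag{2.1}$$

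Tildes mark the objects belonging to a second parametrisation. The two are *observationally equivalent* if $\varphi(z\mid x)=\tilde\varphi(z\mid x)$ for a.e. $(z,x)$.

DM place one set of conditions on the parameter space, and another on the triple that generates the data.

**Assumption PS.** The parameter space $\mathscr F_0\times\mathscr F_1\times\mathscr R$ consists of all triples $(f_0,f_1,\varrho)$ for which:

1. $f_0$ and $f_1$ are locally Lipschitz;
2. $f_0$ is bijective, fixes the origin, and has $\det Df_0\neq0$ a.e.;
3. $\varrho$ is a strictly positive $C^1$ density, with mean zero and variance $I_p$.

**Assumption DGP.** The true triple $(f_0,f_1,\varrho)$ lies in the parameter space, and:

1. $f_1$ maps onto $\mathbb R^p$, and $Df_1$ has rank $p$ a.e.;
2. the inverse of $f_0$ is locally Lipschitz;
3. $\varrho$ is $C^2$ near some local maximiser, at which its Hessian is negative definite.

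**Theorem 2.1** (DM, Theorem 2.2). *Under PS and DGP, take any $(\tilde f_0,\tilde f_1)\in\mathscr F_0\times\mathscr F_1$. Some $\tilde\varrho\in\mathscr R$ makes $(\tilde f_0,\tilde f_1,\tilde\varrho)$ observationally equivalent to $(f_0,f_1,\varrho)$ if and only if, for some $Q\in\mathbb O(p)$,*

$$\tilde f_0(z)=Qf_0(z),\ \ \forall z\in\mathbb R^p,\qquad\quad \tilde f_1(x)=Qf_1(x),\ \ \forall x\in\mathbb R^{kp}.\tag{2.2}$$

### 2.2 Identification under weaker conditions

Apart from the surjectivity of $f_1$, our proof uses only the following consequences of PS.

**Assumption W.**

1. $f_0$ is a locally Lipschitz bijection that fixes the origin, with $\det Df_0\ne0$ a.e.;
2. $f_1$ is continuous;
3. $\varrho$ is a density with mean zero and variance $I_p$.

Let $\varepsilon$ and $\tilde\varepsilon$ denote random vectors with densities $\varrho$ and $\tilde\varrho$.

**Theorem 2.2.** *Suppose that $(f_0,f_1,\varrho)$ and $(\tilde f_0,\tilde f_1,\tilde\varrho)$ both satisfy W, and that $f_1$ is surjective. They are observationally equivalent if and only if there is a $Q\in\mathbb O(p)$ such that (2.2) holds and $\tilde\varepsilon=_dQ\varepsilon$.*

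*Remark 2.1.* (i). Theorem 2.1 is an immediate consequence. Indeed, PS implies W and DGP.1 supplies surjectivity, which gives necessity. For sufficiency take $\tilde\varrho(u)=\varrho(Q^\top u)$, which is the density of $Q\varepsilon$ and belongs to $\mathscr R$.

(ii). Neither DGP.2, nor DGP.3, nor the rank condition in DGP.1 is needed. The shock densities may be discontinuous, unbounded or compactly supported, which confirms DM's suggestion (in their Remark 2.2) that the smoothness and support conditions could be relaxed. For example, the theorem covers Laplace and uniform shocks, and functions $f_1$ that are constant over a 'band of inaction'.

(iii). Some variation in $f_1$ is indispensable, since identification fails when $f_1$ is constant (DM, Remark 2.3(i)). As in Theorem 2.1, surjectivity is assumed only of $f_1$, and not of its competitor $\tilde f_1$.

(iv). Beyond basic analysis, the proof calls on two textbook results, both stated in Appendix A. One is the change of variables formula, which is already needed to derive (2.1). The other is invariance of domain, which is used once, to show that a certain map is onto.

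## 3 Extensions

The Jacobian in (2.1) serves in our argument only as a weight that does not depend on $x$. It can therefore be dispensed with. For any homeomorphism $f_0$, the model specifies the law of $z_t$ given $\boldsymbol z_{t-1}=x$ to be that of $f_0^{-1}[f_1(x)+\varepsilon]$, although this law need not have a density. Call two parametrisations observationally equivalent if these laws agree for a.e. $x$. Under W, this is the same notion as before.

**Theorem 3.1.** *Theorem 2.2 remains true if W.1 is replaced by the requirement that $f_0$ and $\tilde f_0$ be homeomorphisms of $\mathbb R^p$ that fix the origin.*

The proof, in Appendix B, requires only a change of dominating measure.

## A Proof of the main identification result

### A.1 Reformulation in terms of distances

For a density $\varrho$ on $\mathbb R^p$, put

$$d(v):=\int_{\mathbb R^p}|\varrho(u+v)-\varrho(u)|\,\mathrm du,$$

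and define $\tilde d$ from $\tilde\varrho$ in the same way. The change of variables formula (Evans and Gariepy, 2015, Thm. 3.9, applied on an increasing sequence of balls) states that

$$\int_{\mathbb R^p}\psi[f_0(z)]\,J(z)\,\mathrm dz=\int_{\mathbb R^p}\psi(w)\,\mathrm dw\tag{A.1}$$

for every locally Lipschitz bijection $f_0$ of $\mathbb R^p$ and every Borel $\psi\ge0$. Applied to (2.1), it gives

$$\int_{\mathbb R^p}|\varphi(z\mid x)-\varphi(z\mid x')|\,\mathrm dz=d[f_1(x)-f_1(x')].\tag{A.2}$$

The l.h.s. is determined by the transition law, while $f_0$ is absent from the r.h.s. The identification of $f_1$ will thus follow from the next result.

**Theorem A.1.** *Let $\varrho$ and $\tilde\varrho$ be any densities on $\mathbb R^p$, and suppose that $g:\mathbb R^p\to\mathbb R^p$ satisfies*

$$\tilde d[g(a)-g(b)]=d(a-b),\qquad\forall a,b\in\mathbb R^p.\tag{A.3}$$

*Then $g(a)=c+Qa$ for some $c\in\mathbb R^p$ and some invertible matrix $Q$.*

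### A.2 Preliminaries

We use Brouwer's theorem on *invariance of domain* in the following form: a continuous injection $\mathbb R^p\to\mathbb R^p$ has an open image (Deimling, 1985, Thm. 4.3). We also need two properties of $d$, which hold equally for $\tilde d$.

**Lemma A.1.**

(i) *$d$ is continuous, $d(0)=0$, and $d(v)\to2$ as $\|v\|\to\infty$.*

(ii) *$\inf_{\|v\|\ge\delta}d(v)>0$ for every $\delta>0$.*

*In particular, $d(v_n)\to0$ if and only if $v_n\to0$.*

*Proof.* (i). Translation is continuous in $L^1$, so $d$ is continuous. Given $\eta>0$, choose a ball $E$ to which $\varrho$ assigns mass at least $1-\eta$. Then $\varrho(\cdot+v)$ assigns the same mass to $E-v$. For large $\|v\|$ these two balls are disjoint, and each contributes at least $1-2\eta$ to the integral defining $d(v)$. Hence $2-4\eta\le d(v)\le2$.

(ii). The triangle inequality gives $d(nv)\le n\,d(v)$ for $n\in\mathbb N$. If $v\neq0$ then $d(nv)\to2$, so $d(v)>0$. Thus on $\{\|v\|\ge\delta\}$ the function $d$ is continuous and positive, with a positive limit at infinity. ∎

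### A.3 Proof of Theorem A.1

Write $\Delta_v(a):=g(a+v)-g(a)$. Our aim is to show that this increment never depends on $a$. Call $v\in\mathbb R^p$ *extreme* if

$$d(v+h)=d(v-h)=d(v)\quad\Longrightarrow\quad h=0.$$

#### (i) Claim: $g$ is a continuous bijection.

By (A.3) and Lemma A.1, $a_n-b_n\to0$ if and only if $g(a_n)-g(b_n)\to0$. So $g$ is continuous and injective. Moreover, if $\{g(a_n)\}$ converges then $\{a_n\}$ is Cauchy, so the image of $g$ is closed. The image is also open, by invariance of domain, and is therefore all of $\mathbb R^p$.

#### (ii) Claim: if $v$ is extreme, then $\Delta_v$ is constant.

Fix $a$, and reflect $g(a)$ through the midpoint of $g(a+v)$ and $g(a-v)$. Since $g$ is onto, there is an $h$ such that

$$g(a+h)=g(a+v)+g(a-v)-g(a).$$

By (A.3),

$$\begin{aligned}
d(v+h)&=\tilde d[g(a+h)-g(a-v)]=\tilde d[g(a+v)-g(a)]=d(v),\\
d(v-h)&=\tilde d[g(a+v)-g(a+h)]=\tilde d[g(a)-g(a-v)]=d(v).
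\end{aligned}$$

Hence $h=0$, which says that $\Delta_v(a)=\Delta_v(a-v)$. As $a$ was arbitrary, $g(a+nv)=g(a)+n\Delta_v(a)$ for all $a$ and all $n\in\mathbb N$.

Now apply (A.3) to the points $a+nv$ and $b+nv$:

$$d(a-b)=\tilde d\{g(a)-g(b)+n[\Delta_v(a)-\Delta_v(b)]\}.$$

If $\Delta_v(a)\neq\Delta_v(b)$, the r.h.s. tends to $2$ as $n\to\infty$. But $d(a-b)<2$ for all $b$ near $a$. Thus $\Delta_v$ is locally constant on $\mathbb R^p$, and hence constant.

#### (iii) Claim: for every $\delta>0$, the extreme vectors of length less than $\delta$ span $\mathbb R^p$.

By Lemma A.1, for small enough $r>0$ the set $B:=\{v\mid d(v)\le r\}$ is a compact neighbourhood of the origin, contained in $\{\|v\|<\delta\}$. Given $\lambda\in\mathbb R^p\setminus\{0\}$, let $v$ have the greatest length among the maximisers of $w\mapsto\lambda^\top w$ on $B$. Then $\lambda^\top v>0$.

If $d(v\pm h)=d(v)$, then $v+h$ and $v-h$ both lie in $B$. Hence $\lambda^\top h=0$, and both are maximisers. It follows that

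$$2\|v\|^2+2\|h\|^2=\|v+h\|^2+\|v-h\|^2\le2\|v\|^2,$$

so $h=0$ and $v$ is extreme. Thus no nonzero $\lambda$ is orthogonal to all the extreme vectors in $B$.

#### (iv) Conclusion.

The set $V:=\{v\mid\Delta_v\text{ is constant}\}$ is closed, because $g$ is continuous. It is an additive group, because $\Delta_{v-w}(a)=\Delta_v(a-w)-\Delta_w(a-w)$. By (ii) and (iii), for every $\delta>0$ it contains a basis of vectors shorter than $\delta$. Every point of $\mathbb R^p$ is within $p\delta$ of an integer combination of these vectors. Hence $V$ is dense, and so $V=\mathbb R^p$.

This means that $g(a+v)-g(a)=g(v)-g(0)$ for all $a$ and $v$. The map $g-g(0)$ is thus additive and continuous, and therefore linear. It is invertible by (i). ∎

### A.4 Proof of Theorem 2.2

If (2.2) holds and $\tilde\varepsilon=_dQ\varepsilon$, then $\tilde f_0^{-1}[\tilde f_1(x)+\tilde\varepsilon]=_df_0^{-1}[f_1(x)+\varepsilon]$ for every $x$, which gives observational equivalence. For the converse, suppose that the two parametrisations are observationally equivalent.

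#### (i) Claim: $\tilde f_1=c+Qf_1$, with $Q$ invertible.

By (A.2), W.2 and Lemma A.1, the maps $x\mapsto\varphi(\cdot\mid x)$ and $x\mapsto\tilde\varphi(\cdot\mid x)$ are continuous from $\mathbb R^{kp}$ into $L^1$. By Fubini's theorem they agree for a.e. $x$, and so they agree for *every* $x$. Hence, by (A.2) again,

$$\tilde d[\tilde f_1(x)-\tilde f_1(x')]=d[f_1(x)-f_1(x')],\qquad\forall x,x'\in\mathbb R^{kp}.$$

In particular, $f_1(x)=f_1(x')$ implies $\tilde f_1(x)=\tilde f_1(x')$. Since $f_1$ is surjective, the rule $g[f_1(x)]:=\tilde f_1(x)$ defines a map $g$ on all of $\mathbb R^p$, and this map satisfies (A.3). The claim follows from Theorem A.1.

#### (ii) Conclusion.

Writing $a=f_1(x)$, we now have, for every $a\in\mathbb R^p$,

$$\varrho[f_0(z)-a]\,J(z)=\tilde\varrho[\tilde f_0(z)-c-Qa]\,\tilde J(z)\tag{A.4}$$

for a.e. $z$. Both sides are jointly measurable in $(z,a)$. By Fubini's theorem and W.1, almost every $z$ is therefore such that (A.4) holds for a.e. $a$, with $J(z)>0$ and $\tilde J(z)>0$.

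Fix such a $z$, and regard each side of (A.4) as a function of $a$. The l.h.s. is a positive multiple of the density of $f_0(z)-\varepsilon$. The r.h.s. is a positive multiple of the density of $Q^{-1}[\tilde f_0(z)-c-\tilde\varepsilon]$. Proportional probability densities are equal, so

$$Qf_0(z)-Q\varepsilon\;=_d\;\tilde f_0(z)-c-\tilde\varepsilon.\tag{A.5}$$

Equating variances gives $QQ^\top=I_p$. Equating means gives $\tilde f_0(z)=c+Qf_0(z)$, after which (A.5) reduces to $\tilde\varepsilon=_dQ\varepsilon$.

Finally, $\tilde f_0=c+Qf_0$ holds a.e., and hence everywhere by continuity. Evaluating it at the origin gives $c=0$, which together with (i) yields (2.2). ∎

## B Proof of the extension

Sufficiency in Theorem 3.1 is proved as in Appendix A.4. For necessity, let $\nu(E)$ and $\tilde\nu(E)$ be the Lebesgue measures of $f_0(E)$ and $\tilde f_0(E)$, for Borel $E\subseteq\mathbb R^p$, and put $\mu:=\nu+\tilde\nu$. Since $f_0$ and $\tilde f_0$ are homeomorphisms, these are Borel measures that are finite on compact sets and positive on nonempty open sets. Redefine

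$$J:=\mathrm d\nu/\mathrm d\mu,\qquad\tilde J:=\mathrm d\tilde\nu/\mathrm d\mu=1-J.$$

By the definition of $\nu$, (A.1) holds with $\mu(\mathrm dz)$ in place of $\mathrm dz$. Hence $\varrho[f_0(z)-f_1(x)]J(z)$ is the $\mu$-density of the transition law, and likewise for the second parametrisation.

The argument of Appendix A.4 now applies, with $\mu$ as the measure for the variable $z$. Only two points need checking. First, at any $z$ for which (A.4) holds for a.e. $a$, integrating over $a$ gives $J(z)=\tilde J(z)/|\det Q|$. Since $J+\tilde J=1$, both weights are positive there. Second, a set whose complement is $\mu$-null is dense, so the equality $\tilde f_0=c+Qf_0$ again extends to all of $\mathbb R^p$ by continuity. ∎
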